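\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Nested-Interval Convergence Proof for a Distributed Solver of Linear Systems with Generalised Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Cai, Zhang and Fu for their distributed solver of real linear systems with a generalised diagonally dominant, possibly asymmetric, matrix. Each message of the solver is read as an affine function and is shown to respect the nested intervals that prove convergence of the Jacobi method. A single induction then shows, on any graph, that the denominators keep the sign of the diagonal entries and that the estimates converge geometrically to the solution. On an acyclic graph, the estimates are exact once the number of iterations reaches the diameter. The argument needs neither walk-sum formulas for the messages nor an unwrapped tree.
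\end{abstract}

\section{Introduction}

Many computations over a network amount to solving a sparse linear system in which each node holds one equation and wants one unknown. Gaussian belief propagation (BP) does this for suitable symmetric systems by passing messages between neighbours \cite{Weiss,Malioutov,Shental}. Cai, Zhang and Fu \cite{Cai} gave a version for asymmetric systems. Under generalised diagonal dominance, which is equivalent to walk summability, they proved that it converges to the solution on every graph, and that $d$ iterations suffice on an acyclic graph of diameter $d$. Fanaskov \cite{Fanaskov} obtained the same sufficient condition for asymmetric Gaussian BP at about the same time.

The earlier proofs known to us pass through the {\em unwrapped tree} of the graph, as in the work of Weiss and Freeman \cite{Weiss}. They are of two kinds. The first follows Malioutov, Johnson and Willsky \cite{Malioutov}. It expresses the messages on a tree as infinite sums over walks, matches walks in the unwrapped tree with walks in the graph, and passes to the limit. This is the route of \cite{Cai,Fanaskov}, and recent work still relies on it \cite{Ranasinghe}. The second kind estimates the influence of the leaves of the unwrapped tree on its root. Moallemi and Van Roy \cite{Moallemi} did this for convex optimisation. Zhang, Cai and Fu \cite{Zhang} did it for the present algorithm, and theirs is the closest and most elementary proof we know. It bounds the denominators by one induction, sets up two auxiliary linear systems on the unwrapped tree, and carries a weighted error estimate through its layers by a second induction.

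In this paper, we work on the original graph and do not estimate the message recursion at all. We observe that each value of a new message is the fixed point of a Jacobi update composed with the old messages. This composite is an affine map that sends an interval into its own interior. Comparing signs at the two endpoints therefore gives both the sign of the new denominator and the location of the new message. The only error estimate needed is the one-line estimate for the Jacobi method.

Several ingredients are borrowed. Nested boxes are the standard tool for Jacobi-type and asynchronous iterations \cite[Ch.~6]{Bertsekas}. The reading of a message as an equation produced by Gauss elimination is well known \cite{Shental,Fanaskov,Cai}, and the fictitious node used below comes from \cite{Cai}. The theorems are those of \cite{Cai}, and the geometric error bound is essentially Corollary~1 of \cite{Zhang}. Our contribution is the proof, which uses no result from these works.

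\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Let $A=\{a_{ij}\}\in\mathbb{R}^{n\times n}$ be invertible with all $a_{ii}\ne0$, and let $b\in\mathbb{R}^n$. Denote by $x^\star$ the solution of
\begin{align}
Ax=b. \label{Axb}
\end{align}
The {\em induced graph} $\mathcal{G}$ has node set $\mathcal{V}=\{1,\ldots,n\}$, and two distinct nodes $i,j$ are adjacent if $a_{ij}\ne0$ or $a_{ji}\ne0$. We write $\mathcal{N}_i$ for the set of neighbours of $i$. The graph is {\em acyclic} if it is a forest, and {\em loopy} otherwise. Its {\em diameter} is the largest distance between two nodes in the same component. The task of node $i$ is to find $x_i^\star$ by communicating with $\mathcal{N}_i$ only.

\subsection{Generalised Diagonal Dominance and Nested Intervals}

\begin{defn}\label{def:gdd}
The system (\ref{Axb}) is {\em generalised diagonally dominant} if there are weights $w_1,\ldots,w_n>0$ such that $\sum_{v\in\mathcal{N}_i}|a_{iv}|w_v<|a_{ii}|w_i$ for every $i\in\mathcal{V}$.
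\end{defn}

The known equivalence with walk summability is proved in the Appendix. Since there are finitely many rows and the weights may be multiplied by a common factor, for such a system we can fix $\gamma\in(0,1)$ and $w_i>0$ with
\begin{align}
\sum_{v\in\mathcal{N}_i}|a_{iv}|w_v\le\gamma|a_{ii}|w_i,\qquad |x_i^\star|\le w_i \label{dom}
\end{align}
for all $i\in\mathcal{V}$. For $k\ge0$, define
\begin{align*}
I_i(k)=[\,x_i^\star-\gamma^kw_i,\ x_i^\star+\gamma^kw_i\,].
\end{align*}
Then $0\in I_i(0)$, and $I_i(k+1)$ lies in the interior of $I_i(k)$. The following lemma is the usual reason why the Jacobi method converges.

\begin{lem}\label{lem:jacobi}
Assume (\ref{dom}). If $y_v\in I_v(k)$ for all $v\in\mathcal{N}_i$, then
\begin{align}
\frac{1}{a_{ii}}\Big(b_i-\sum_{v\in\mathcal{N}_i}a_{iv}y_v\Big)\in I_i(k+1). \label{jacobi}
\end{align}
\end{lem}

\begin{IEEEproof}
By row $i$ of (\ref{Axb}), the distance from this number to $x_i^\star$ is $|\sum_{v\in\mathcal{N}_i}a_{iv}(y_v-x_v^\star)|/|a_{ii}|$. By (\ref{dom}), it is at most $\gamma^{k+1}w_i$.
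\end{IEEEproof}

\section{Distributed Solver for Linear Systems}

Algorithm~\ref{alg1} is the solver of \cite{Cai}. For convenience we also set $\tilde a_i(0)=a_{ii}$, $\tilde b_i(0)=b_i$ and $\hat x_i(0)=b_i/a_{ii}$.

\begin{algorithm}[ht]
\caption{(The solver of Cai, Zhang and Fu)}\label{alg1}
\begin{itemize}
\item \textbf{Initialization:} Node $i$ sends $a_{i\to j}(0)=a_{ii}$ and $b_{i\to j}(0)=b_i$ to every $j\in\mathcal{N}_i$.
\item \textbf{Main loop:} For $k=1,2,\ldots$, node $i$ forms
\begin{align*}
\tilde a_i(k)&=a_{ii}-\sum_{v\in\mathcal{N}_i}\frac{a_{iv}a_{vi}}{a_{v\to i}(k-1)},\\
\tilde b_i(k)&=b_i-\sum_{v\in\mathcal{N}_i}\frac{a_{iv}b_{v\to i}(k-1)}{a_{v\to i}(k-1)}
\end{align*}
and the estimate $\hat x_i(k)=\tilde b_i(k)/\tilde a_i(k)$. To every $j\in\mathcal{N}_i$ it then sends
\begin{align*}
a_{i\to j}(k)&=\tilde a_i(k)+\frac{a_{ij}a_{ji}}{a_{j\to i}(k-1)},\\
b_{i\to j}(k)&=\tilde b_i(k)+\frac{a_{ij}b_{j\to i}(k-1)}{a_{j\to i}(k-1)}.
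\end{align*}
\end{itemize}
\end{algorithm}

The two theorems below contain Theorems~1 and~2 of \cite{Cai}. They are proved in Sections~\ref{sec:acyclic} and~\ref{sec:loopy}, respectively.

\begin{thm}\label{thm:1}
Let (\ref{Axb}) be generalised diagonally dominant (equivalently, walk-summable), and let $\mathcal{G}$ be acyclic with diameter $d$. Then, for all $i\in\mathcal{V}$ and $j\in\mathcal{N}_i$:
\begin{itemize}
\item $a_{i\to j}(k)$ has the sign of $a_{ii}$ for all $k\ge0$;
\item $a_{i\to j}(k)$ and $b_{i\to j}(k)$ are constant for $k\ge d-1$.
\end{itemize}
Moreover, for all $i\in\mathcal{V}$, $\tilde a_i(k)$ and $\tilde b_i(k)$ are constant for $k\ge d$, and
\begin{align}
\hat x_i(k)=x_i^\star,\qquad\forall\ k\ge d. \label{exact}
\end{align}
\end{thm}

\begin{thm}\label{thm:2}
Let (\ref{Axb}) be generalised diagonally dominant (equivalently, walk-summable), with $\mathcal{G}$ arbitrary. Then, for all $i\in\mathcal{V}$ and $k\ge0$, the denominators $\tilde a_i(k)$ and $a_{i\to j}(k)$, $j\in\mathcal{N}_i$, are nonzero and have the sign of $a_{ii}$. Moreover, with $\gamma$ and $w_i$ as in (\ref{dom}),
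\begin{align}
|\hat x_i(k)-x_i^\star|\le\gamma^{k+1}w_i. \label{rate}
\end{align}
In particular, $\hat x_i(k)\to x_i^\star$ as $k\to\infty$.
\end{thm}

\begin{rem}
In \cite{Cai}, the sign statement reads $a_{i\to j}(k)>0$, and walk-summable systems are normalised to have $a_{ii}=1$. Since $a_{i\to j}(0)=a_{ii}$, that statement presupposes a positive diagonal. The form above includes it and needs no normalisation.
\end{rem}

Both proofs use the updates in the following form. Cancelling the term $v=j$ in Algorithm~\ref{alg1} gives, for $k\ge1$,
\begin{align}
a_{i\to j}(k)&=a_{ii}-\sum_{v\in\mathcal{N}_i\backslash j}\frac{a_{iv}a_{vi}}{a_{v\to i}(k-1)}, \label{ak}\\
b_{i\to j}(k)&=b_i-\sum_{v\in\mathcal{N}_i\backslash j}\frac{a_{iv}b_{v\to i}(k-1)}{a_{v\to i}(k-1)}. \label{bk}
\end{align}
To treat estimates and messages together, we allow $j$ to be a fictitious node $0$, which belongs to no $\mathcal{N}_i$. We set
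\begin{align*}
a_{i\to0}(k)=\tilde a_i(k),\qquad b_{i\to0}(k)=\tilde b_i(k),
\end{align*}
together with $a_{i0}=0$ and $I_0(k)=\{0\}$. Then (\ref{ak}) and (\ref{bk}) hold for $j=0$ as well.

\section{Convergence Analysis for Acyclic Graphs}\label{sec:acyclic}

Here we deduce Theorem~\ref{thm:1} from Theorem~\ref{thm:2}, whose proof does not use this section. It is enough to show that the iteration stops changing.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
By Theorem~\ref{thm:2}, the algorithm is well defined and the sign statement holds.

Let $j\in\mathcal{N}_i\cup\{0\}$. Say that $i\to j$ {\em changes at time} $k\ge1$ if the pair $(a_{i\to j},b_{i\to j})$ takes different values at $k$ and $k-1$. In that case (\ref{ak}) and (\ref{bk}) show that $\mathcal{N}_i\backslash j$ is nonempty and, if $k\ge2$, that it contains a node $v$ for which $v\to i$ changes at time $k-1$. Repeating this step gives a walk $i,v_1,\ldots,v_k$ that has $v_1\ne j$ and never immediately retraces an edge.

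In a forest, a walk that never immediately retraces an edge is the unique path between its ends. Hence $k\le d$. If $j\ne0$, we may put $j$ in front of the walk, so $k\le d-1$. This proves all the constancy statements. In particular, $\hat x_i(k)$ is constant for $k\ge d$. Its limit is $x_i^\star$ by Theorem~\ref{thm:2}, which gives (\ref{exact}).
\end{IEEEproof}

\section{Convergence Analysis for Loopy Graphs}\label{sec:loopy}

In this section $\mathcal{G}$ is arbitrary. Whenever $a_{i\to j}(k)\ne0$, we read the message from $i$ to $j$ as the affine function
\begin{align}
m_{i\to j}^k(z)=\frac{b_{i\to j}(k)-a_{ij}z}{a_{i\to j}(k)}. \label{message}
\end{align}
It is the value that node $i$ would propose for $x_i$ if it were told that $x_j=z$. The next lemma says that this function shrinks the intervals just as a Jacobi update does.

\begin{lem}\label{lem:key}
Assume (\ref{dom}). For all $k\ge0$, $i\in\mathcal{V}$ and $j\in\mathcal{N}_i\cup\{0\}$, we have $a_{i\to j}(k)/a_{ii}>0$ and
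\begin{align}
m_{i\to j}^k\big(I_j(k)\big)\subset I_i(k+1). \label{inclusion}
\end{align}
\end{lem}

\begin{IEEEproof}
We use induction on $k$. Fix $i$, $j$ and $z\in I_j(k)$.

For $k=0$, the ratio is $1$. Also, $m_{i\to j}^0(z)=(b_i-a_{ij}z)/a_{ii}$ is the Jacobi update (\ref{jacobi}) with $y_j=z$ and $y_v=0\in I_v(0)$ for $v\ne j$. It lies in $I_i(1)$ by Lemma~\ref{lem:jacobi}.

For $k\ge1$, feed the previous messages into the Jacobi update:
\begin{align*}
T(y)=\frac{1}{a_{ii}}\Big(b_i-a_{ij}z-\sum_{v\in\mathcal{N}_i\backslash j}a_{iv}\,m_{v\to i}^{k-1}(y)\Big).
\end{align*}
Substituting (\ref{message}) and collecting terms by (\ref{ak}) and (\ref{bk}), we get
\begin{align}
y-T(y)=\frac{a_{i\to j}(k)\,y+a_{ij}z-b_{i\to j}(k)}{a_{ii}}. \label{identity}
\end{align}
If $y\in I_i(k-1)$, then $m_{v\to i}^{k-1}(y)\in I_v(k)$ by the induction hypothesis, so $T(y)\in I_i(k+1)$ by Lemma~\ref{lem:jacobi}.

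Since $I_i(k+1)$ lies in the interior of $I_i(k-1)$, the affine function (\ref{identity}) is negative at the left endpoint of $I_i(k-1)$ and positive at the right endpoint. Hence its slope $a_{i\to j}(k)/a_{ii}$ is positive, and its zero $y=m_{i\to j}^k(z)$ lies in $I_i(k-1)$. For this $y$ we have $y=T(y)\in I_i(k+1)$, which is (\ref{inclusion}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
Lemma~\ref{lem:key} gives the signs of all the denominators. With $j=0$, it gives $\hat x_i(k)=m_{i\to0}^k(0)\in I_i(k+1)$, which is (\ref{rate}).
\end{IEEEproof}

\begin{rem}
The inclusion (\ref{inclusion}) does the work of both inductions in \cite{Zhang}. Comparing the lengths of the two intervals gives $|a_{ij}|w_j\le\gamma|a_{i\to j}(k)|w_i$, which is the denominator bound of \cite[Lemma~1]{Zhang} with one factor $\gamma$ for all rows. Comparing their positions controls the error, for which \cite[Theorem~1]{Zhang} uses the auxiliary tree systems and three families of edge quantities ($\Lambda$, $\beta$ and $\eta$ there). That longer analysis also yields finer rates, which depend on the individual rows and loops. These are not part of the theorems of \cite{Cai}, and we do not reprove them.
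\end{rem}

\section{Examples}

Two small examples, which can be checked by hand, show that (\ref{exact}) and (\ref{rate}) cannot be improved in general.

\subsection{Example 1: Acyclic Graph}

Take
\begin{align*}
A=\begin{bmatrix}2&-1&0\\-1&4&-2\\0&1&2\end{bmatrix},\qquad b=\begin{bmatrix}1\\1\\3\end{bmatrix}.
\end{align*}
The graph is a path with $d=2$, and all $x_i^\star=1$. The message from node $2$ to node $1$ is $(1+z)/4$ at $k=0$ and $(4+z)/5$ for all $k\ge1$. The estimates of node $1$ at $k=0,1,2$ are $1/2$, $5/7$ and $1$, so exactly $d$ iterations are needed.

\subsection{Example 2: Loopy Graph}

For $\gamma\in(0,1)$, take the three equations $x_i-\gamma x_{i+1}=1-\gamma$, with indices read cyclically. The graph is a triangle, and (\ref{dom}) holds with $w_i=x_i^\star=1$. All the products $a_{iv}a_{vi}$ with $v\ne i$ vanish, so every denominator is $1$. Then (\ref{bk}) gives $\hat x_i(k)=1-\gamma^{k+1}$. This is the left endpoint of $I_i(k+1)$, so (\ref{rate}) holds with equality at every iteration.

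\section{Conclusion}

Under generalised diagonal dominance, the solver of \cite{Cai} converges for the same reason as the Jacobi method. A Jacobi update carries each family of intervals $I_v(k)$ into the next one, and solving the scalar equation $y=T(y)$ preserves this property. The signs of the denominators and the geometric convergence follow together. Finite termination on an acyclic graph then needs only the fact that a change in a message must travel along a path.

\section*{Appendix: Walk Summability}

Let $R=\{r_{ij}\}=I-D_A^{-1}A$, where $D_A$ is the diagonal part of $A$, and let $\bar R=\{|r_{ij}|\}$. The weight of a walk $i_0,\ldots,i_\ell$ in $\mathcal{G}$ is $r_{i_0i_1}\cdots r_{i_{\ell-1}i_\ell}$. The system (\ref{Axb}) is {\em walk-summable} if, for all $i$ and $j$, the weights of the walks from $i$ to $j$ have a well-defined unordered sum, that is, an absolutely convergent one \cite{Malioutov,Cai}. The absolute weights of such walks of length $\ell$ add up to $(\bar R^\ell)_{ij}$. Thus walk summability means that $\sum_{\ell\ge0}\bar R^\ell$ is finite.

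Definition~\ref{def:gdd} asks for a vector $w>0$ with $\bar Rw<w$, where inequalities are entrywise. If the series is finite and $\mathbf{1}$ is the all-ones vector, then $w=\sum_{\ell\ge0}\bar R^\ell\mathbf{1}\ge\mathbf{1}$ satisfies $\bar Rw=w-\mathbf{1}<w$. Conversely, if $\bar Rw\le\gamma w$ with $w>0$ and $0<\gamma<1$, then $\sum_{\ell\ge0}\bar R^\ell w\le w/(1-\gamma)$, so the series is finite. The two conditions are therefore equivalent.

\end{document}
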